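# ENTROPIC RISK-SENSITIVE REINFORCEMENT LEARNING: THE META REGRET BOUND FROM ONE TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the meta regret bound for optimistic value iteration under the entropic risk measure. The proof follows the entropic risk of a single quantity: the reward collected so far plus the estimated value of the current state. Its increments telescope, and the resulting sum gives both optimism and the regret decomposition, for either sign of the risk parameter $\beta$. Markov's inequality completes the argument, which uses no result from the reinforcement learning literature. The bound obtained is stronger than the original: for horizon $H$, the factor $e^{|\beta|H^2}$ becomes $e^{|\beta|H}$. The same improvement follows for the unmodified algorithms RSVI.L and RSVI.G under linear and general function approximation.

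## 1 INTRODUCTION

In risk-sensitive reinforcement learning (RL), a policy is judged by more than its mean return. The criterion considered here, due to Howard & Matheson (1972), assigns to a random return $X$ the value

$$\rho(X):=\frac1\beta\log\mathbb E\,e^{\beta X}, \tag{1}$$

where $\beta>0$ models risk seeking and $\beta<0$ models risk aversion.

The paper *Entropic Risk-Sensitive Reinforcement Learning: A Meta Regret Framework with Function Approximation*, cited below as [ERS], studies value iteration for this criterion. Its main theorem, the meta regret bound, controls the regret of any such algorithm whose estimates satisfy an optimism condition. Its guarantees for linear and general function approximation are applications of that theorem.

The obstacle is the nonlinearity of $\rho$. The usual analysis compares the estimate $V_h^k$ with the true value $V_h^\pi$ at every step $h$ and passes the difference backward through the Bellman equation. In [ERS], each step costs a factor $e^{|\beta|H}$, and these factors multiply. Later work reduces the cost by running a weighted recursion on exponentiated values.

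We use no such recursion. Consider the payoff

$$X_h=\text{(reward collected before step }h)+V_h^k(s_h).$$

Then $\rho(X_1)$ is the estimated value and $\rho(X_{H+1})$ is the true value. Moreover, $X_{h+1}$ has exactly the same entropic risk as $X_h$ minus the Bellman residual at step $h$. The estimation error is therefore a sum of $H$ terms, each measuring the effect of one residual on $\rho$. Each term is linearized once, so the costs add.

**Contributions.**

- We prove the meta regret bound of [ERS] from one derivative, one telescoping sum and Markov's inequality. The complete proof is in Appendices A and B.
- Under the same hypotheses, the proof replaces $e^{|\beta|H^2}$ by $e^{|\beta|H}$. We carry this improvement over to both function approximation settings.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=(x^\top Ax)^{1/2}$. The symbol $\lesssim$ hides a universal constant. Throughout,

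$$L:=e^{|\beta|H},\qquad B:=\frac{e^{|\beta|H}-1}{|\beta|}\ge H,\qquad \kappa:=|e^{\beta H}-1|.$$

## 2 RELATED WORK

Regret bounds for the entropic risk measure begin with Fei et al. (2020) in the tabular setting. They were extended to function approximation in [ERS]; see also Fei et al. (2021a).

The closest earlier analysis is the exponential Bellman recursion of Fei et al. (2021b), which first removed the factor $e^{|\beta|H^2}$. It is written for tabular algorithms, but adapting it is the simplest previous route to the meta bound that we know. The arguments compare as follows.

| Task | [ERS] | Fei et al. (2021b) | This paper |
|---|---|---|---|
| Optimism | backward induction | backward induction | lower bound in Lemma 2 |
| Estimation error | recursion on $V_h^k-V_h^{\pi}$, unrolled | recursion on $e^{\beta V_h^k}-e^{\beta V_h^{\pi}}$, unrolled and converted back | upper bound in the same lemma |
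| Sign of $\beta$ | two cases | two cases | no cases |
| Concentration | weighted martingale over all steps | weighted martingale over all steps | Markov's inequality for unweighted episode totals |

Decompositions into exponentially weighted terms also appear in Fei & Xu (2022) and, for offline RL, in Zhang et al. (2024). Xu et al. (2023) linearize each Bellman backup by a change of measure and then recurse. Liang & Luo (2022) and Chen et al. (2024) work with return distributions, the latter under general function approximation. For their own algorithms, Fei et al. (2021b) and Chen et al. (2024) obtain the risk factor $B$, which is smaller than the factor $BL$ obtained here for the algorithms of [ERS]. We claim a simpler proof, not a new best rate.

Our ingredients have precedents. Lemma 2 is an entropic counterpart of the risk-neutral telescoping identities of Kakade & Langford (2002) and Jiang et al. (2017). Tracking the accumulated reward is the idea behind state augmentation (Bäuerle & Rieder, 2014; Wang et al., 2024). The derivative in Lemma 1 is the classical exponential tilting formula. The concentration step is the standard multiplicative Chernoff argument (see Foster & Rakhlin, 2023, Appendix A). The step that we have not found in earlier regret analyses is to telescope $\rho(X_h)$ itself, which lets one work with the ordinary Bellman residuals.

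## 3 PROBLEM FORMULATION

### 3.1 EPISODIC MDP

The setting is that of [ERS]. There are $K$ episodes of $H$ steps, a state space $\mathcal S$ and an action space $\mathcal A$. The rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ are known and the transition kernels $P_h$ are unknown. Episode $k$ starts from a state $s_1^k$ that the environment may choose based on the past. At step $h$, the learner plays $a_h^k$ and moves to $s_{h+1}^k\sim P_h(\cdot\mid s_h^k,a_h^k)$.

For a kernel $P$, write $(Pf)(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}f(s')$. As usual, we take all functions and events to be measurable and the optima in the algorithms to be attained.

### 3.2 VALUE FUNCTIONS AND REGRET

For a policy $\pi=\{\pi_h:\mathcal S\to\mathcal A\}$, let

$$V_1^\pi(s):=\rho\Big(\sum_{h\in[H]}r_h(s_h,a_h)\Big),\qquad V_1^*(s):=\sup_\pi V_1^\pi(s),$$

where the trajectory starts at $s_1=s$ and follows $\pi$. Expectation over this trajectory is denoted by $\mathbb E_s^\pi$. If $\pi^k$ is the policy played in episode $k$, then

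$$\mathrm{Regret}(K):=\sum_{k\in[K]}\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

All values lie in $[0,H]$, so $\mathrm{Regret}(K)\le KH$. We will not need the true value functions at steps $h>1$ or their Bellman equations.

### 3.3 FUNCTION APPROXIMATION

The following assumptions enter only in the two applications.

**Assumption 1** *There are a known map $\psi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ and vectors $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$ such that $P_h(s'\mid s,a)=\psi(s,a,s')^\top\theta_h$. For all $(s,a)$, $\bar v\ge0$ and $V:\mathcal S\to[0,\bar v]$,*

$$\Big\|\int\psi(s,a,s')\big(e^{\beta V(s')}-1\big)\,ds'\Big\|_2\le\sqrt d\,|e^{\beta\bar v}-1|.$$

**Assumption 2** *A known set $\mathcal P$ of transition kernels contains $P_1,\dots,P_H$.*

## 4 ALGORITHMS

We recall the three algorithms of [ERS].

**MetaRSVI.** Before episode $k$, set $V_{H+1}^k=0$. For $h=H,\dots,1$, compute a function $Q_h^k$ from past data by any rule, and set $V_h^k(s)=\max_aQ_h^k(s,a)$. Then play a policy $\pi^k$ that is greedy for $\{Q_h^k\}$.

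Both concrete instances take

$$Q_h^k=r_h+\frac1\beta\log q_h^k, \tag{2}$$

where $q_h^k$ estimates $\bar q_h^k:=P_he^{\beta V_{h+1}^k}$.

**RSVI.L.** Define

$$\phi_h^k(s,a)=\int\psi(s,a,s')\big(e^{\beta V_{h+1}^k(s')}-1\big)\,ds',\qquad \varphi_h^\tau=\phi_h^\tau(s_h^\tau,a_h^\tau),$$

$$\Lambda_h^k=\lambda I_d+\sum_{\tau<k}\varphi_h^\tau(\varphi_h^\tau)^\top,\qquad w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\varphi_h^\tau\big(e^{\beta V_{h+1}^\tau(s_{h+1}^\tau)}-1\big),$$

$$\tilde q_h^k=1+\langle\phi_h^k,w_h^k\rangle+\mathrm{sign}(\beta)\,\gamma_L\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}.$$

Then $q_h^k=\min\{e^{\beta(H-h)},\tilde q_h^k\}$ if $\beta>0$, and $q_h^k=\max\{e^{\beta(H-h)},\tilde q_h^k\}$ if $\beta<0$.

**RSVI.G.** Write $p_h^\tau(P)=(Pe^{\beta V_{h+1}^\tau})(s_h^\tau,a_h^\tau)$, and define

$$P_h^k\in\operatorname*{argmin}_{P\in\mathcal P}\sum_{\tau<k}\big(e^{\beta V_{h+1}^\tau(s_{h+1}^\tau)}-p_h^\tau(P)\big)^2,$$

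$$\mathcal P_h^k=\Big\{P\in\mathcal P:\sum_{\tau<k}\big(p_h^\tau(P)-p_h^\tau(P_h^k)\big)^2\le\gamma_G^2\Big\}.$$

Then $q_h^k$ is the pointwise maximum of $Pe^{\beta V_{h+1}^k}$ over $P\in\mathcal P_h^k$ if $\beta>0$, and the pointwise minimum if $\beta<0$.

## 5 MAIN RESULTS

### 5.1 META REGRET BOUND

Define the exact backup of the estimated value and the Bellman residual by

$$\overline Q_h^k:=r_h+\frac1\beta\log\big(P_he^{\beta V_{h+1}^k}\big),\qquad \Delta_h^k:=Q_h^k-\overline Q_h^k. \tag{3}$$

The hypothesis is Condition 1 of [ERS], except that we also allow $m_h^k$ to vanish.

**Condition 1** *There are functions $m_h^k\ge0$, a number $g\ge1$ and a universal constant $c>0$ such that, for all $(k,h)\in[K]\times[H]$ and everywhere on $\mathcal S\times\mathcal A$,*

$$0\le Q_h^k\le H-h+1,\qquad 0\le\Delta_h^k\le c\,B\,g\,m_h^k.$$

**Theorem 1** *Let $M:=g\sum_{k,h}\min\{1,m_h^k(s_h^k,a_h^k)\}$ and $\delta\in(0,1]$. Outside an event of probability at most $\delta$, whenever Condition 1 holds, MetaRSVI satisfies*

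$$\mathrm{Regret}(K)\le2L\sum_{k,h}\Delta_h^k(s_h^k,a_h^k)+2LH^2\log(1/\delta) \tag{4}$$

*and*

$$\mathrm{Regret}(K)\le2\max\{c,1\}\,\frac{e^{|\beta|H}-1}{|\beta|}\,e^{|\beta|H}M+e^{|\beta|H/2}\sqrt{2KH^3\log(1/\delta)}. \tag{5}$$

Appendices A and B contain the proof. Up to a universal constant, Theorem 1 of [ERS] is (5) with the factors $e^{|\beta|H}$ and $e^{|\beta|H/2}$ both enlarged to $e^{|\beta|H^2}$. It therefore follows for all $\beta\ne0$, $H$, $K$ and $\delta$.

### 5.2 REGRET BOUND FOR LINEAR FUNCTION APPROXIMATION

**Theorem 2** *Let $\delta\in(0,1]$ and $\iota=\log(2dKH/\delta)$. Run RSVI.L with $\lambda=\kappa^2$ and $\gamma_L=c_\gamma\kappa\sqrt{d\iota}$, for a universal constant $c_\gamma\ge3$. Under Assumption 1, with probability at least $1-\delta$, Condition 1 holds with $M\lesssim\sqrt{d^2KH^2\iota^2}$, and*

$$\mathrm{Regret}(K)\lesssim\frac{e^{|\beta|H}-1}{|\beta|}\,e^{|\beta|H}\sqrt{d^2KH^2\iota^2}.$$

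This is proved in Appendix C and implies Theorem 2 of [ERS]. Since $BL\to H$ as $\beta\to0$, it also gives the risk-neutral limit in Corollary 1 of that paper.

### 5.3 REGRET BOUND FOR GENERAL FUNCTION APPROXIMATION

Given a function class $\mathcal G$, a point $x$ is *$\varepsilon$-independent* of $x_1,\dots,x_n$ if some $f,f'\in\mathcal G$ satisfy $\sum_i(f(x_i)-f'(x_i))^2\le\varepsilon^2$ and $f(x)-f'(x)>\varepsilon$. The eluder dimension $\dim_E(\mathcal G,\varepsilon)$ is the greatest length of a sequence in which, for some common $\varepsilon'\ge\varepsilon$, each point is $\varepsilon'$-independent of the earlier ones (Russo & Van Roy, 2014).

For $V:\mathcal S\to[0,H]$, put $z_P(s,a,V)=(P|e^{\beta V}-1|)(s,a)$, and let $\mathcal Z=\{z_P:P\in\mathcal P\}$. Let $N$ be the $1/K$-covering number of $\mathcal P$ in the distance $\sup_{s,a}\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1$. Set

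$$d_E=\dim_E(\mathcal Z,\kappa/K),\qquad \zeta=\log(HN/\delta)+\sqrt{\log(4K^2H/\delta)}.$$

We take $d_E$ to be at least $1$, as is implicit in [ERS].

**Theorem 3** *Let $\delta\in(0,1]$ and run RSVI.G with $\gamma_G=10\kappa\sqrt\zeta$. Under Assumption 2, with probability at least $1-\delta$, Condition 1 holds with $M\lesssim H\min\{d_E,K\}+\sqrt{d_EKH^2\zeta}$, and*

$$\mathrm{Regret}(K)\lesssim\frac{e^{|\beta|H}-1}{|\beta|}\,e^{|\beta|H}\Big(H\min\{d_E,K\}+\sqrt{d_EKH^2\zeta}\Big).$$

This is proved in Appendix D and implies Theorem 3 of [ERS]. In both applications, Condition 1 is verified along the lines of [ERS], using standard least-squares results that we state in full. The proof of Theorem 1 uses none of them.

## REFERENCES

[ERS] Entropic risk-sensitive reinforcement learning: A meta regret framework with function approximation. Manuscript.

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

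N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 2014.

Y. Chen, X. Zhang, S. Wang and L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. *ICML*, 2024. arXiv:2402.18159.

Y. Fei and R. Xu. Cascaded gaps: Towards gap-dependent regret for risk-sensitive reinforcement learning. arXiv:2203.03110, 2022.

Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *NeurIPS*, 2020. arXiv:2006.13827.

Y. Fei, Z. Yang and Z. Wang. Risk-sensitive reinforcement learning with function approximation: A debiasing approach. *ICML*, 2021a.

Y. Fei, Z. Yang, Y. Chen and Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021b. arXiv:2111.03947.

D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

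R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

H. Liang and Z.-Q. Luo. Bridging distributional and risk-sensitive reinforcement learning with provable regret bounds. arXiv:2210.14051, 2022.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

K. Wang, D. Liang, N. Kallus and W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323, 2024.

W. Xu, X. Gao and X. He. Regret bounds for Markov decision processes with recursive optimized certainty equivalents. arXiv:2301.12601, 2023.

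D. Zhang, B. Lyu, S. Qiu, M. Kolar and T. Zhang. Pessimism meets risk: Risk-sensitive offline reinforcement learning. *ICML*, 2024. arXiv:2407.07631.

## A PRELIMINARIES TO PROOFS

**Lemma 1** *If random variables satisfy $0\le Y\le X\le H$, then $0\le\rho(X)-\rho(Y)\le L\,\mathbb E[X-Y]$.*

*Proof.* For $t\in[0,1]$, let $Z_t=Y+t(X-Y)\in[0,H]$. All variables are bounded, so we may differentiate under the expectation:

$$\frac{d}{dt}\rho(Z_t)=\mathbb E\Big[(X-Y)\,\frac{e^{\beta Z_t}}{\mathbb Ee^{\beta Z_t}}\Big].$$

The fraction lies in $(0,L]$. Integrate over $t$. $\square$

Call episode $k$ *optimistic* if $0\le\overline Q_h^k\le Q_h^k\le H-h+1$ on $\mathcal S\times\mathcal A$ for every $h$. This property is determined before the episode is played. Under Condition 1 every episode is optimistic, since $r_h\ge0$ and $V_{h+1}^k\ge0$ give $\overline Q_h^k\ge0$.

**Lemma 2** *Fix the estimates of an optimistic episode $k$. For every policy $\pi$ and state $s$,*

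$$0\le V_1^k(s)-V_1^\pi(s)\le L\,\mathbb E_s^\pi\sum_{h\in[H]}\big[V_h^k(s_h)-\overline Q_h^k(s_h,a_h)\big].$$

*Proof.* Along a trajectory of $\pi$ from $s$, let $R_h=\sum_{i<h}r_i(s_i,a_i)\in[0,h-1]$, and set

$$X_h=R_h+V_h^k(s_h),\qquad Y_h=R_h+\overline Q_h^k(s_h,a_h).$$

The episode is optimistic and $V_h^k=\max_aQ_h^k(\cdot,a)$, so $0\le Y_h\le X_h\le H$. Definition (3) says that

$$e^{\beta Y_h}=\mathbb E_s^\pi\big[e^{\beta X_{h+1}}\mid s_1,a_1,\dots,s_h,a_h\big],$$

and taking expectations gives $\rho(Y_h)=\rho(X_{h+1})$. Since $X_1$ is the constant $V_1^k(s)$ and $X_{H+1}$ is the total reward,

$$V_1^k(s)-V_1^\pi(s)=\rho(X_1)-\rho(X_{H+1})=\sum_{h\in[H]}\big[\rho(X_h)-\rho(Y_h)\big].$$

Apply Lemma 1 to each term. $\square$

## B PROOF OF THEOREM 1

Let $D_k=\sum_h\Delta_h^k(s_h^k,a_h^k)$ if episode $k$ is optimistic, and $D_k=0$ otherwise. Then $0\le D_k\le H^2$ always. Let $\mathcal F_k$ be the history at the start of episode $k$, including $\{Q_h^k\}_h$, $\pi^k$ and $s_1^k$, and put $\mu_k=\mathbb E[D_k\mid\mathcal F_k]$.

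In an optimistic episode, the lower bound of Lemma 2 gives $V_1^*\le V_1^k$. The greedy policy has $V_h^k(s_h^k)=Q_h^k(s_h^k,a_h^k)$, so the upper bound gives $(V_1^k-V_1^{\pi^k})(s_1^k)\le L\mu_k$. Hence, whenever Condition 1 holds,

$$\mathrm{Regret}(K)\le L\sum_k\mu_k. \tag{6}$$

Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\big[e^{-D_k/H^2}\mid\mathcal F_k\big]\le1-\frac{\mu_k}{2H^2}\le e^{-\mu_k/(2H^2)}.$$

By successive conditioning, $\exp\big(\sum_k(\mu_k-2D_k)/(2H^2)\big)$ has mean at most $1$. Markov's inequality shows that, with probability at least $1-\delta$,

$$\sum_k\mu_k\le2\sum_kD_k+2H^2\log(1/\delta).$$

Together with (6), this proves (4).

To deduce (5), note that Condition 1 and $H\le Bg$ give

$$\Delta_h^k\le\min\{H,\,cBg\,m_h^k\}\le\max\{c,1\}\,Bg\min\{1,m_h^k\}.$$

Thus the first term of (4) is at most $2\max\{c,1\}BLM$. Because $\mathrm{Regret}(K)\le KH$, the second term may be replaced by

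$$\min\{KH,\,2LH^2\log(1/\delta)\}\le\sqrt{2LKH^3\log(1/\delta)}.\qquad\square$$

## C PROOF OF THEOREM 2

The following observation serves both applications. Let $J_h$ be the closed interval with endpoints $1$ and $e^{\beta(H-h)}$.

**Lemma 3** *Suppose (2) holds and each $q_h^k$ takes values in $J_h$. Then $0\le Q_h^k\le H-h+1$, and $\bar q_h^k$ takes values in $J_h$. If also $g\ge1$ and*

$$0\le\mathrm{sign}(\beta)\,(q_h^k-\bar q_h^k)\le\kappa\,g\,m_h^k\quad\text{for all }(k,h), \tag{7}$$

*then Condition 1 holds with $c=1$.*

*Proof.* The ranges follow because $\beta^{-1}\log$ maps $J_h$ onto $[0,H-h]$. By the mean value theorem, $\Delta_h^k=(q_h^k-\bar q_h^k)/(\beta\xi)$ at each $(s,a)$, for some $\xi\ge\min\{1,e^{\beta H}\}$. Finally, $\kappa/(|\beta|\min\{1,e^{\beta H}\})=B$. $\square$

We first analyze the variant of RSVI.L in which $q_h^k$ is the projection of $\tilde q_h^k$ onto $J_h$. It differs from RSVI.L only by an additional truncation at $1$, which will turn out to be inactive.

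Fix $h$ and set

$$x_k=\varphi_h^k/\kappa,\qquad y_k=\big(e^{\beta V_{h+1}^k(s_{h+1}^k)}-1\big)/\kappa.$$

Then $y_k$ lies in a fixed interval of length $1$. By Assumption 1, its conditional mean is $x_k^\top\theta_h$, and $\|x_k\|_2\le\sqrt d$. In the notation of Lemma 4 below, $A_k=\Lambda_h^k/\kappa^2$ and $\hat\theta_k=w_h^k$. For $k\le K+1$, the trace of $A_k$ is at most $d(1+K)$, so $\log\det A_k\le d\log(1+K)\le d\iota$.

Apply Lemma 4(a) with $\eta=\delta/(2H)$ and take a union bound over $h$. With probability at least $1-\delta/2$, for all $(k,h)$,

$$\|w_h^k-\theta_h\|_{\Lambda_h^k}\le\kappa\big(\tfrac12\sqrt{3d\iota}+\sqrt d\big)\le\gamma_L,$$

where we used $\iota\ge\log2$. Work on this event and set $m_h^k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}$. Since $\bar q_h^k=1+\langle\phi_h^k,\theta_h\rangle$, the Cauchy–Schwarz inequality gives

$$0\le\mathrm{sign}(\beta)\,(\tilde q_h^k-\bar q_h^k)\le2\gamma_Lm_h^k.$$

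As $\bar q_h^k\in J_h$, the left inequality shows that the truncation at $1$ never acts. Run with the same randomness, the variant and RSVI.L therefore coincide on this event. Projection onto $J_h$ preserves both inequalities, so (7) holds with $g=2c_\gamma\sqrt{d\iota}\ge1$. Lemma 3 now gives Condition 1.

By Cauchy–Schwarz and Lemma 4(b),

$$M\le gH\sqrt{2dK\iota}\lesssim\sqrt{d^2KH^2\iota^2}.$$

Apply (5) with $\delta/2$. Its second term is at most $BL\sqrt{2KH\iota}$, which is absorbed in the stated bound. $\square$

### C.1 AUXILIARY LEMMA

**Lemma 4 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11)** *Let $x_k\in\mathbb R^d$ be predictable. Let $y_k$ be adapted, lie in a fixed interval of length $1$, and have conditional mean $x_k^\top\theta$. Put $A_k=I_d+\sum_{\tau<k}x_\tau x_\tau^\top$ and $\hat\theta_k=A_k^{-1}\sum_{\tau<k}x_\tau y_\tau$.*

*(a) For $\eta\in(0,1)$, with probability at least $1-\eta$, for all $k$,*

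$$\|\hat\theta_k-\theta\|_{A_k}\le\tfrac12\sqrt{\log\det A_k+2\log(1/\eta)}+\|\theta\|_2.$$

*(b) $\sum_{k\in[K]}\min\{1,\|x_k\|_{A_k^{-1}}^2\}\le2\log\det A_{K+1}$.*

These are the cited results with regularization $1$ and sub-Gaussian parameter $1/2$, the latter supplied by Hoeffding's lemma.

## D PROOF OF THEOREM 3

Each $q_h^k(s,a)$ is an average of $e^{\beta V_{h+1}^k}$ under a probability measure. Starting from $V_{H+1}^k=0$, it follows for $h=H,\dots,1$ that $q_h^k$ takes values in $J_h$.

Fix $h$. We apply Lemma 5 below with

$$\mathcal G=\{z_P/\kappa:P\in\mathcal P\},\qquad x_k=(s_h^k,a_h^k,V_{h+1}^k),\qquad y_k=\big|e^{\beta V_{h+1}^k(s_{h+1}^k)}-1\big|/\kappa,$$

and with $f^*=z_{P_h}/\kappa$ and $\alpha=100\zeta$. The function $e^{\beta V}-1$ has constant sign, so the squared errors in RSVI.G are $\kappa^2$ times those in the lemma. Hence $\mathcal C_k=\{z_P/\kappa:P\in\mathcal P_h^k\}$. Rescaling gives $n\le d_E$, and $|e^{\beta V}-1|\le\kappa$ gives $N_{\mathcal G}\le N$.

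For $\eta=\delta/(4H)$, the threshold in Lemma 5(a) is at most $4\zeta+19$, which is below $\alpha$ because $\zeta\ge1$. By a union bound, $P_h\in\mathcal P_h^k$ for all $(k,h)$ with probability at least $1-\delta/2$. On this event, the definition of $q_h^k$ gives (7) with $g=1$ and

$$m_h^k(s,a)=\frac1\kappa\sup_{P,P'\in\mathcal P_h^k}(z_P-z_{P'})(s,a,V_{h+1}^k).$$

Lemma 3 yields Condition 1, and Lemma 5(b) yields

$$M\le H\min\big\{K,\ 1+d_E+40\sqrt{d_EK\zeta}\big\}\le2H\min\{d_E,K\}+40H\sqrt{d_EK\zeta}.$$

Apply (5) with $\delta/2$. Since $\log(2/\delta)\le\zeta$, its second term is at most $BL\sqrt{2KH\zeta}$, which is absorbed in the stated bound. $\square$

### D.1 AUXILIARY LEMMA

**Lemma 5 (Russo & Van Roy, 2014, Proposition 6 and Lemma 5)** *Let $\mathcal G$ be a class of $[0,1]$-valued functions, let $N_{\mathcal G}$ be its $1/K$-covering number in the supremum norm, and let $n=\dim_E(\mathcal G,1/K)$. Let $x_k$ be predictable, and let $y_k\in[0,1]$ be adapted with conditional mean $f^*(x_k)$ for some $f^*\in\mathcal G$. Let $\hat f_k$ minimize $\sum_{\tau<k}(f(x_\tau)-y_\tau)^2$ over $\mathcal G$, and for $\alpha>0$ put*

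$$\mathcal C_k=\Big\{f\in\mathcal G:\sum_{\tau<k}\big(f(x_\tau)-\hat f_k(x_\tau)\big)^2\le\alpha\Big\}.$$

*(a) If $\eta\in(0,1)$ and $\alpha\ge2\log(N_{\mathcal G}/\eta)+16+2\sqrt{2\log(4K^2/\eta)}$, then with probability at least $1-2\eta$ we have $f^*\in\mathcal C_k$ for all $k\in[K]$.*

*(b) $\sum_{k\in[K]}\sup_{f,f'\in\mathcal C_k}\big(f(x_k)-f'(x_k)\big)\le1+n+4\sqrt{n\alpha K}$.*

These are the cited results with range bound $1$, sub-Gaussian parameter $1/2$ and covering scale $1/K$.
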